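# How Large Must a Curator Be? A Threshold for Covariance-Aware Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private mean estimator of Brown, Hopkins and Smith shapes its noise with a stable covariance that it never releases. It refuses to run on fewer than about $d/\varepsilon$ records. We ask whether several curators, each too small to run it, can obtain its guarantee together.

Each of $N$ curators holds $m$ samples from an unknown $d$-dimensional Gaussian. Their whole conversation must be differentially private, and they want the mean to constant Mahalanobis error. We show that the answer changes abruptly at $m\approx d$, rather than at $d/\varepsilon$. For $m\gtrsim d$, about $d^2/(m\varepsilon)^2$ curators suffice, just as if the covariance were known. For $m\le d/\mathrm{polylog}(d/\varepsilon)$, about $d^3/(m\varepsilon)^2$ are necessary, which is enough to learn the covariance. Both bounds are tight up to logarithmic factors. The lower bound allows arbitrary computation inside each curator and arbitrary interaction between them.

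## 1 Introduction

A private algorithm can estimate a Gaussian mean in the norm $\|v\|_\Sigma=\|\Sigma^{-1/2}v\|$ from about $d/\varepsilon$ samples without being told $\Sigma$ [BGSUZ21]. Privately estimating $\Sigma$ takes $d^{3/2}/\varepsilon$. Brown, Hopkins and Smith [BHS23] (henceforth "BHS") achieve the smaller bound in polynomial time. Their curator computes a covariance estimate that is stable but not private, and uses it internally.

The BHS algorithm begins by returning FAIL if it has fewer than roughly $d\log(1/\delta)/\varepsilon$ records. With known covariance, small curators can simply average their noisy means. With unknown covariance, the algorithm gives them nothing to average. This suggests the following problem.

**Problem 1 (Pooling Small Curators).** Each of $N$ curators holds $m$ records. All $n=Nm$ records are i.i.d. from $\mathcal N(\mu,\Sigma)$, where $\|\mu\|\le\kappa$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. A protocol is *$\alpha$-accurate* if, for every such $(\mu,\Sigma)$, its output satisfies $\|\hat\mu-\mu\|_\Sigma\le\alpha$ with probability at least $2/3$. How large must $N$ be?

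**Definition 2 (Private Protocol).** The curators post randomized messages on a public board, in any number of rounds. The output $\hat\mu$ is a function of the transcript $Z$. We assume that messages have densities with respect to data-independent measures. The transcript then has a density
$$P(z\mid x)=\prod_{s=1}^N q_s(z,x^s),$$
where $x^s$ is the data of curator $s$. The protocol is *$(\varepsilon,\delta)$-private* if $P(E\mid x)\le e^\varepsilon P(E\mid x')+\delta$ for all events $E$ and all $x,x'$ that differ in one record.

Define
$$N_0=\frac{d}{m\alpha^2}+\frac{d^2}{(m\varepsilon\alpha)^2},\qquad N_1=\frac{d^3}{(m\varepsilon)^2}.$$
Standard arguments show that about $N_0$ curators are needed even when $\Sigma$ is known. They also show that about $N_0+N_1$ suffice if one first learns $\Sigma$ privately. For constant $\alpha$ these bounds differ by a factor of $d$. We show that each is correct on one side of a threshold.

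**Theorem 3 (Informal, see Theorem 4).** *Let $\kappa$ and $1/\delta$ be sufficiently large polynomials in $d/\varepsilon$. Up to logarithmic factors, the number of curators needed is*
$$N_0+N_1\quad\text{if } m\le d/\mathrm{polylog}(d/\varepsilon),\qquad\qquad 1+N_0\quad\text{if } m\gtrsim d .$$

For constant $\alpha$ and $\varepsilon$, one curator with $d\,\mathrm{polylog}\,d$ records solves the problem. If curators have $d/\mathrm{polylog}\,d$ records, at least $d$ of them are needed. The total sample size thus jumps from $\tilde\Theta(d)$ to $\tilde\Theta(d^2)$, whereas it has no jump when $\Sigma$ is known. For small $\varepsilon$ there is also a wide window, $d\lesssim m\ll d/\varepsilon$, in which no curator can succeed alone and yet not knowing $\Sigma$ costs only logarithmic factors.

We locate the threshold only to within polylogarithmic factors. Our protocol for $m\gtrsim d$ uses Lipschitz extensions, and we do not claim that it runs in polynomial time.

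### 1.1 Our Techniques

**Above the Threshold: A Relay.** The squared Mahalanobis error is a sum of $d$ standardized regression residuals, one for each coordinate given the earlier ones. The curators fix $\hat\mu$ one coordinate at a time. They aim each coordinate at its conditional mean given the values already posted, so that it compensates for the earlier errors. A curator with $O(d)$ records can compute this one number with sensitivity $\tilde O(1/m)$. No regression vector is released, and no stable covariance is needed.

**Below the Threshold: The Envelope of a Transcript.** An accurate transcript must depend on the records in every direction, including those of tiny variance. The gradients of its likelihood should therefore span an ellipsoid resembling that of $\Sigma^{-1}$.

The difficulty is that the gradient in one record depends on the other $m-1$ records of the same curator. These are secret, are centered at the unknown $\mu$, and are biased by conditioning on the transcript. However, recentering and conditioning change probabilities by at most $e^{O(m)}$. We therefore take a Lewis ellipsoid $J$ of exponent $p\approx m$, which controls the gradients for all but an $e^{-p}$ fraction of data sets. Accuracy forces $J\approx\Sigma^{-1}$ up to polynomial factors.

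**The Envelope Cannot Track the Covariance.** The matrix $J$ is defined using $\Sigma$, so it is not an estimator. Indeed, when $m\gtrsim d$ it can resemble $\Sigma^{-1}$ for free, because a curator can invert its own empirical covariance. Our main lemma shows that this cannot happen when $m\ll d$.

We express this through a vector field on the positive definite cone. Its divergence has order $d^3$, and the dependence of $J$ on $\Sigma$ lowers it by only $\tilde O(d^{5/2}\sqrt m)$. Integration by parts then shows that the transcript carries Fisher information $\tilde\Omega(d^3)$ about $\Sigma$. Privacy allows each curator to contribute only $O(m^2\varepsilon^2)$.

### 1.2 Related Work

**A Single Curator.** Covariance-aware estimators with nearly linear sample size appear in [BGSUZ21, BHS23, DHK23]. Private preconditioning is due to [KLSU19], and lower bounds for covariance estimation to [KMS22, Nar23, PH24]. The closest lower bound to ours is that of Gaucher et al. [GLSUZ26]: with at most $d-2$ records in total and unrestricted covariance, finite Mahalanobis error is essentially impossible. In our lower bound the total number of records exceeds $d^2/\mathrm{polylog}\,d$, and the obstacle is how they are divided.

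**Many Curators.** Definition 2 is known as inter-silo or federated differential privacy [LR23, CCV24]. The case $m=1$ is the local model, for which [DR19] proves lower bounds under full interaction. Bounds like our Lemma 5 appear in [BCÖ20, CCV24]. We know of no published lower bound for Problem 1 that exceeds $N_0$ by a polynomial factor, nor of a protocol that avoids $N_1$ when $m\ll d/\varepsilon$.

**Tools.** The relay combines coordinate-by-coordinate selection [BMNS19], Lipschitz extensions [KNRS13], and deletion formulas for least squares, which were used for privacy in [BHH+24]. The lower bound follows the pattern of the van Trees inequality. It uses Lewis's change of density [Lew78] and the Riemannian Gaussian law [SBBM17]. Portella and Harvey [PH24] also integrate by parts over covariance matrices. Bounding a spectral gap through the divergence of a vector field is classical, and the three-term identity in Lemma 7 is familiar from Calogero–Sutherland models.

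## 2 Main Result and Analysis

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences.

**Theorem 4 (Main Theorem).** *Let $d\ge9$, $\varepsilon,\alpha\in(0,1]$, $\delta\in(0,1)$ and $\kappa\ge1$. Put $L=\log(d/\varepsilon)$ and $\ell=\log(2nd\kappa/\alpha\delta)$.*

1. *If $m\ge C(d+\ell)$ and $N\ge C\ell^5N_0$, there is an $(\varepsilon,\delta)$-private, $\alpha$-accurate protocol.*
2. *For every $m$, there is such a protocol if $N\ge C\ell^5(1+N_0+N_1)$.*

*Conversely, suppose such a protocol exists, with $\delta\le(\varepsilon/d)^{12}$ and $\kappa\ge(d/\varepsilon)^C$.*

3. *For every $m$, we have $N\ge cN_0$.*
4. *If $(m+L)L^8\le cd$, then $N\ge cN_1/L^2$.*

Parts 1 and 4 are the contribution. We prove Part 4 here, using two lemmas from Section 3, and Part 1 in Section 4. Parts 2 and 3 use standard methods and are proved in Appendix B.

### 2.1 Vector Fields on the Cone

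Give the positive definite cone the complete metric in which a tangent vector $V$ at $\Sigma$ has length $\|\Sigma^{-1/2}V\Sigma^{-1/2}\|_F$. Its volume element is $\det(\Sigma)^{-(d+1)/2}d\Sigma$. Both are invariant under $\Sigma\mapsto B\Sigma B^T$. All our vector fields have the form
$$V=\Sigma^{1/2}X\Sigma^{1/2},\qquad X=f(M),\qquad M=\Sigma^{1/2}J(\Sigma)\Sigma^{1/2},\tag{1}$$
where $J(\Sigma)\succ0$ and $f$ commutes with orthogonal conjugation.

We have $V=Bf(B^TJB)B^T$ whenever $BB^T=\Sigma$. So, treating $J$ as a quadratic form, we may compute the divergence at any point in coordinates where $\Sigma=I$ and $M=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. There,
$$\operatorname{div}V=\operatorname{Tr}(H\mapsto\partial_HX),\qquad \partial_HM=\tfrac12(HM+MH)+\partial_HJ,\tag{2}$$
where $\operatorname{Tr}$ is the trace of an operator on symmetric matrices. Indeed, the outer factors $\Sigma^{1/2}$ in $V$ contribute $\frac{d+1}2\operatorname{tr}X$, and the volume element cancels this.

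The function $f$ that we mainly use is
$$\Psi(M)=\sum_{j=1}^d(M-\lambda_jI)(M+\lambda_jI)^{-1}.$$
It is smooth, being a partial trace of $(M\otimes I-I\otimes M)(M\otimes I+I\otimes M)^{-1}$. Its eigenvalues are $\sum_jt_{kj}$, where $t_{kj}=(\lambda_k-\lambda_j)/(\lambda_k+\lambda_j)$.

### 2.2 Lower Bound Analysis

Write $g_i=\Sigma^{-1/2}(x_i-\mu)$ for $i\in[n]$. The first three lemmas are proved in Appendix B.

**Lemma 5 (Privacy Limits Information).** *Fix $(\mu,\Sigma)$ and an $(\varepsilon,\delta)$-private protocol with $\delta\le(\varepsilon/d)^4$. Let $S_i=g_i$ for all $i$, or $S_i=\frac12(g_ig_i^T-I)$ for all $i$. Then $\mathbb E\big\|\mathbb E[\sum_iS_i\mid Z]\big\|_F^2\le CN(m\varepsilon)^2$.*

**Lemma 6 (The Prior).** *Let $\beta\ge1$, and let $\Sigma$ have density proportional to $\exp(-\frac\beta2\|\log\Sigma\|_F^2)$ with respect to volume. Then*
$$\mathbb E\|\beta\log\Sigma\|_F^2\le\frac{d^3}{12}+74\beta^2d,\qquad \mathbb E\operatorname{tr}\Sigma=\mathbb E\operatorname{tr}\Sigma^{-1}\le de^{d/\beta}.$$

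**Lemma 7.** *Every $M\succ0$ satisfies $\|\Psi(M)\|_F^2\le d^3/3$. If $M$ has condition number at most $2^T$ for an integer $T\ge1$, then $\|\Psi(M)\|_F^2\le d^3/3-d^3/(4T^2)$.*

Now fix a protocol as in Part 4. It is $1$-accurate, and the hypothesis forces $d$ to be large. We may assume $N\le N_1$. Then $nd\le d^4/\varepsilon^2$ and $\delta\le(nd)^{-3}$. Set
$$\eta=(nd)^{-2},\quad T=\lceil\log_2(2/\eta)\rceil,\quad \beta=\frac d{50T},\quad \kappa_0=1000\,de^{50T},\quad p=21m+\lceil5\log nd\rceil .$$
Both $T$ and $\log\kappa_0$ are $O(L)$. The hypotheses give $\kappa\ge\kappa_0^2$, $\beta\ge1$ and $p\le d$, and they let us make $pL^8/d$ as small a constant as we like.

Draw $\Sigma$ as in Lemma 6 and, independently, $\mu\sim\mathcal N(0,\kappa_0^2I)$. By Markov's inequality, with probability at least $0.997$ we have $\kappa_0^{-1}I\preceq\Sigma\preceq\kappa_0I$ and $\|\mu\|\le\kappa$. Hence
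$$\Pr[\|\hat\mu-\mu\|_\Sigma\le1]\ge0.66.\tag{3}$$

Section 3 assigns to each transcript $z$ a smooth function $J_z(\Sigma)$, its *envelope*. Define $M$, $X$ and $V$ by (1) with $J=J_z$ and $f=\Psi$.

**Lemma 8.** *With probability at least $1/2$ over $(Z,\Sigma)$, we have $\eta I\preceq M\preceq2I$.*

**Lemma 9.** *Let $\Lambda=\log(d+\|\Sigma\|/\kappa_0+\kappa_0\|\Sigma^{-1}\|)$. For every $z$ and $\Sigma$,*
$$\operatorname{div}V\ge\tfrac14\big(d^3-\|X\|_F^2\big)-C\Lambda^2d^{5/2}\sqrt p .$$

*Proof of Theorem 4, Part 4.* Let $S=\sum_i\frac12(g_ig_i^T-I)$. With $\mu$, the records and the transcript held fixed, the derivative of the joint log density along $V$ is $\langle X,S-\beta\log\Sigma\rangle$. Integrate by parts in $\Sigma$ and apply Lemma 9:
$$\tfrac14\big(d^3-\mathbb E\|X\|_F^2\big)-Cd^{5/2}\sqrt p\;\mathbb E\Lambda^2\le\mathbb E\langle X,\beta\log\Sigma-S\rangle.\tag{4}$$
To justify this, insert compactly supported cutoffs that tend to one and whose Lipschitz constants tend to zero. The extra term vanishes because $\|X\|_F$ is bounded, and the others converge by dominated convergence.

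Since $X$ is a function of $(Z,\Sigma)$, we may replace $S$ in (4) by $\bar S=\mathbb E[S\mid Z,\mu,\Sigma]$. Since $\mathbb E[\bar S\mid\Sigma]=0$, the right side is at most
$$\tfrac14\mathbb E\|X\|_F^2+\mathbb E\|\beta\log\Sigma\|_F^2+\mathbb E\|\bar S\|_F^2 .$$
Lemmas 7 and 8 give $\mathbb E\|X\|_F^2\le d^3/3-d^3/(8T^2)$. Lemma 6 and the concavity of $\log^2$ on $[e,\infty)$ give $\mathbb E\Lambda^2\le CL^2$. After we apply Lemma 6 to the middle term, the two terms $d^3/12$ cancel and leave
$$\mathbb E\|\bar S\|_F^2\ge\Big(\frac1{16}-\frac{74}{2500}\Big)\frac{d^3}{T^2}-CL^2d^{5/2}\sqrt p\ \ge\ \frac{d^3}{64T^2}.$$
By Lemma 5, the left side is at most $CN(m\varepsilon)^2$. ∎

## 3 The Envelope of a Transcript

Fix a transcript $z$, and with it $\hat\mu$. Let record $i$ belong to curator $s$, and let $w\in(\mathbb R^d)^{m-1}$ stand for that curator's other records. Define
$$\phi_{i,w}(y)=\min\Big\{1,\ \frac{q_s(z,(y,w))}{e\,q_s(z,(0,w))}\Big\},$$
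with value zero if the denominator vanishes. Suppose $w$ is the corresponding part of $x_{-i}$. Then $e\,\phi_{i,w}(y)P(z\mid0,x_{-i})$ is the smaller of $P(z\mid y,x_{-i})$ and $eP(z\mid0,x_{-i})$, so privacy gives
$$\int\big|P(z\mid y,x_{-i})-e\,\phi_{i,w}(y)P(z\mid0,x_{-i})\big|\,dz\le\delta.\tag{5}$$

Let $h$ be the convolution of $\phi_{i,w}$ with $\mathcal N(0,\Sigma/2)$, and put
$$A=A(i,w;\Sigma)=\mathbb E_{y\sim\mathcal N(\hat\mu,\Sigma/2)}\big[\nabla h(y)\nabla h(y)^T\big]+\kappa_0^{-1}I .$$
Let $\gamma$ be the law under which $i$ is uniform on $[n]$ and $w\sim\mathcal N(\hat\mu,\Sigma)^{\otimes(m-1)}$.

**Definition 10 (Envelope).** $J_z(\Sigma)$ is the inverse of the minimizer, over $Q\succ0$, of
$$\frac dp\,\mathbb E_\gamma\Big(\frac{\langle Q,A\rangle}d\Big)^p-\log\det Q .$$

The objective is coercive in $Q$, has positive definite Hessian in $Q$, and is smooth in $(Q,\Sigma)$. Thus $J$ is well defined and smooth in $\Sigma$. With $\tau=\tau(i,w)=\frac1d\operatorname{tr}(J^{-1}A)$, the optimality condition and its trace against $J^{-1}$ give
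$$J=\mathbb E_\gamma[\tau^{p-1}A],\qquad\mathbb E_\gamma\tau^p=1.\tag{6}$$
Also $A\preceq d\tau J$. Under a linear change of coordinates, $A$ and $J$ transform as quadratic forms, provided that the term $\kappa_0^{-1}I$ is transformed in the same way.

**Claim 11.** *Let $\phi:\mathbb R^d\to[0,1]$ be measurable, $h=\phi*\mathcal N(0,I/2)$ and $y\sim\mathcal N(y_0,I/2)$. For every unit vector $v$ we have $\mathbb E(\partial_vh)^2\le1$. For $k\in\{1,2\}$ and any $\Lambda\ge1$,*
$$\mathbb E\|\nabla^k\partial_vh\|_F^2\le C\Lambda^k\big(\mathbb E(\partial_vh)^2+e^{-\Lambda}\big).$$

*Proof.* Take $v=e_1$. Expand $\phi(y_0+g)=\sum_ac_aH_a(g)$ in orthonormal Hermite polynomials, so that $\sum_ac_a^2\le1$. Then $h(y_0+g/\sqrt2)=\sum_a2^{-|a|/2}c_aH_a(g)$, and
$$\mathbb E\|\nabla^k\partial_1h\|_F^2\le2^{k+1}\sum_aa_1|a|^k2^{-|a|}c_a^2 ,$$
with equality for $k=0$. The first assertion follows from $r2^{-r}\le1/2$ for integers $r$. For the second, the terms with $|a|\le10\Lambda$ contribute at most $(20\Lambda)^k\mathbb E(\partial_1h)^2$. The others contribute at most $8\sup_{r>10\Lambda}r^32^{-r}\le Ce^{-\Lambda}$. ∎

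### 3.1 The Envelope Is Well Conditioned (Proof of Lemma 8)

If $\Sigma\preceq\kappa_0I$, Claim 11 gives $\Sigma^{1/2}A\Sigma^{1/2}\preceq2I$. Then $M\preceq2I$ by (6), because $\mathbb E_\gamma\tau^{p-1}\le1$.

Let $\mathcal B$ be the event that $\lambda_{\min}(M)<\eta$. Let $v=v(Z,\Sigma)$ be a unit eigenvector for this eigenvalue. Put $b=\Sigma^{1/2}v$ and $u=\Sigma^{-1/2}(\mu-\hat\mu)$. Let $\chi$ be the odd function equal to $t$ on $[0,1]$, to $(4-t)/3$ on $[1,4]$, and to zero beyond. Define
$$F=\mathbf 1_{\mathcal B}\cdot\chi(\langle v,u\rangle)\cdot\mathbf 1\{\|u-\langle v,u\rangle v\|\le1\}.$$
Then $|F|\le1$, and $F\ne0$ implies $\|u\|^2\le17$. Integration by parts in $\mu$ along $b$ gives
$$\Pr[\mathcal B,\ \|u\|\le1]-\tfrac13\Pr[\|u\|>1]\ \le\ \mathbb E\,\partial_bF=\frac{\mathbb E[F\langle b,\mu\rangle]}{\kappa_0^2}-\sum_{i=1}^n\mathbb E[F\langle v,g_i\rangle].\tag{7}$$
The first term on the right is at most $\sqrt{d\,\mathbb E\operatorname{tr}\Sigma}/\kappa_0\le10^{-3}$. We show that each summand is $O(1/(n\sqrt d))$ in absolute value.

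Fix $(\mu,\Sigma)$ and $i$, and let $w$ be the actual other records of the curator who holds $i$. Call $w$ *ordinary* if $\tau(i,w)\le e$. This property depends on $Z$.

**Data that are not ordinary.** For fixed $z$, Markov's inequality and (6) show that such $w$ have probability at most $ne^{-p}$ under $\mathcal N(\hat\mu,\Sigma)^{\otimes(m-1)}$. If $\|u\|^2\le17$, Fact A.1 bounds their probability under $\mathcal N(\mu,\Sigma)^{\otimes(m-1)}$ by $(ne^{17m-p})^{1/2}$.

We must also account for the dependence between $w$ and $Z$. Let $P_k$ be the density of $Z$ given the first $k$ records of $w$. By privacy, $P_k(E)\le eP_{k-1}(E)+\delta$ for every event $E$. Taking $E=\{P_k>e^2P_{k-1}\}$ shows that $P_k(E)\le2\delta$. So $P_{m-1}(Z)\le e^{2m}P_0(Z)$, except with probability $2m\delta$. Therefore
$$\Pr[F\ne0,\ w\text{ not ordinary}]\le2m\delta+e^{2m}(ne^{17m-p})^{1/2}\le3(nd)^{-2}.$$
By Cauchy–Schwarz, this event contributes at most $\sqrt{3d}/(nd)$ to the summand.

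**Ordinary data.** Fix $x_{-i}$ and write the contribution as an integral over $z$ and $x_i$. Replacing $P(z\mid x_i,x_{-i})$ as in (5) costs at most $\delta\,\mathbb E\|g_i\|\le\delta\sqrt d$. For each $z$ with $F\ne0$ and $w$ ordinary, the remaining integral over $x_i$ satisfies
$$\big|\mathbb E_{x_i}[\langle v,g_i\rangle\phi_{i,w}(x_i)]\big|=\big|\mathbb E_{y\sim\mathcal N(\mu,\Sigma/2)}\partial_bh(y)\big|\le e^{17}\sqrt{b^TAb}\le e^{17}\sqrt{ed\eta}.$$
The equality holds because both expectations are the derivative in $\mu$, along $b$, of $\mathbb E_{\mathcal N(\mu,\Sigma)}\phi_{i,w}$. The inequalities use Fact A.1, $A\preceq d\tau J$ and $b^TJb<\eta$. Integrating against $eP(z\mid0,x_{-i})$ gives $O(1/(n\sqrt d))$.

For large $d$, (3) and (7) now give $\Pr[\mathcal B,\|u\|\le1]\le0.12$. Hence $\Pr[\mathcal B^c]\ge0.54$. Excluding the event $\Sigma\not\preceq\kappa_0I$ proves the lemma. ∎

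### 3.2 The Envelope Cannot Track the Covariance (Proof of Lemma 9)

Change coordinates so that $\Sigma=I$ and $J=M=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. By Claim 11 and the definition of $\Lambda$, we now have $e^{-\Lambda}I\preceq A\preceq e^\Lambda I$.

For operators on symmetric matrices, $\|\cdot\|$ is the operator norm induced by the Frobenius norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. We write $B\otimes B'$ for the operator $H\mapsto\langle B',H\rangle B$.

**Step 1: The main term.** Let $D_j=\sqrt{2\lambda_j}\,M^{1/2}(M+\lambda_jI)^{-1}$, a diagonal matrix with entries in $(0,1/\sqrt2]$. The derivative of $\Psi$ at $M$ in the direction $M^{1/2}YM^{1/2}$ is $\mathcal WY=\mathcal W_0Y-\mathcal W_1Y$, where
$$\mathcal W_0Y=\sum_jD_jYD_j,\qquad\mathcal W_1Y=\sum_jY_{jj}D_j^2 .$$
Here $\mathcal W_1$ accounts for the change in the $\lambda_j$. We have $\|\mathcal W_0\|\le d/2$ and $\|\mathcal W_1\|_{HS}\le d/2$.

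The part $\frac12(HM+MH)$ of $\partial_HM$ contributes to (2) the amount
$$\sum_{k\le l}\sum_j\frac{\lambda_j(\lambda_k+\lambda_l)}{(\lambda_k+\lambda_j)(\lambda_l+\lambda_j)}-\frac d2=\sum_{k\le l}\sum_j\frac{1-t_{kj}t_{lj}}2-\frac d2\ \ge\ \frac{d^3-\|X\|_F^2}4-\frac d2 .$$
The last step uses $\sum_{j,k,l}t_{kj}t_{lj}=\|X\|_F^2$. It remains to show that $\partial_HJ$ contributes at least $-C\Lambda^2d^{5/2}\sqrt p$.

**Step 2: Differentiating the envelope.** Let $\nu=\tau^p\gamma$, which is a probability measure by (6). Any two values of $\tau$ differ by a factor of at most $e^{2\Lambda}$. Hence $\tau\le e^{2\Lambda}$ and $\mathrm{KL}(\nu\|\gamma)\le2p\Lambda$. Put
$$\tilde A=\tau^{-1}J^{-1/2}AJ^{-1/2},\qquad \tilde A'[H]=\tau^{-1}J^{-1/2}(\partial_HA)J^{-1/2}.$$
Then $\tilde A\succeq0$, $\operatorname{tr}\tilde A=d$ and $\mathbb E_\nu\tilde A=I$.

Let $G$ be the $(m-1)\times d$ matrix with rows $w_l-\hat\mu$. The derivative of $\log\gamma$ along $H$ is $\langle S_w,H\rangle$, where $S_w=\frac12(G^TG-(m-1)I)$. Differentiating (6) shows that $Y=J^{-1/2}(\partial_HJ)J^{-1/2}$ satisfies
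$$Y=\mathbb E_\nu\Big[\langle S_w,H\rangle\tilde A+\tilde A'[H]+\frac{p-1}d\big(\operatorname{tr}\tilde A'[H]-\langle\tilde A,Y\rangle\big)\tilde A\Big].\tag{8}$$

The heat equation, applied to both Gaussians in the definition of $A$, gives
$$\tilde A'[H]=\tfrac12\mathbb E_y[UHU^T]+\tfrac12\mathbb E_y\big[\mathcal U(H)\zeta^T+\zeta\,\mathcal U(H)^T\big].$$
Here $\zeta$, $U$ and $\mathcal U(H)$ are obtained by applying $\tau^{-1/2}J^{-1/2}$ to $\nabla h$, $\nabla^2h$ and $\nabla\langle H,\nabla^2h\rangle$, respectively. Summing Claim 11 over the directions $J^{-1/2}e_j$ gives the last two of the bounds
$$\mathbb E_y\zeta\zeta^T\preceq\tilde A,\qquad\mathbb E_y\|U\|_F^2\le C\Lambda d,\qquad\mathbb E_y\|\mathcal U\|_{HS}^2\le C\Lambda^2d.\tag{9}$$
In particular $|\operatorname{tr}\tilde A'[H]|\le C\Lambda d\|H\|_F$. So $\frac{p-1}d\operatorname{tr}\tilde A'[H]=\langle S',H\rangle$ for a matrix $S'$ with $\|S'\|_F\le Cp\Lambda$.

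Let $\mathcal K=\frac{p-1}d\mathbb E_\nu[\tilde A\otimes\tilde A]$ and $\mathcal R=\mathcal K(1+\mathcal K)^{-1}$. Then $0\preceq\mathcal R\preceq1$ and $\|\mathcal R\|_{HS}^2\le\operatorname{Tr}\mathcal K\le pd$. Equation (8) becomes $Y=(1-\mathcal R)(\mathcal L_1+\mathcal L_2+\mathcal L_3+\mathcal L_4)H$, where
$$\mathcal L_1=\mathbb E_\nu[\tilde A\otimes S'],\qquad \mathcal L_2H=\tfrac12\mathbb E_{\nu,y}\big[\mathcal U(H)\zeta^T+\zeta\,\mathcal U(H)^T\big],$$
$$\mathcal L_3H=\tfrac12\mathbb E_{\nu,y}[UHU^T],\qquad\mathcal L_4=\mathbb E_\nu[\tilde A\otimes S_w].$$
We must bound each $\operatorname{Tr}[\mathcal W(1-\mathcal R)\mathcal L_k]$ from below. We have $\|\mathcal W(1-\mathcal R)\|\le d$. We can also write
$$\mathcal W(1-\mathcal R)=\mathcal W_0-d\,\mathcal T,\qquad\|\mathcal T\|\le1,\qquad\|\mathcal T\|_{HS}\le\sqrt{pd},\tag{10}$$
by taking $\mathcal T=(\mathcal W_0\mathcal R+\mathcal W_1(1-\mathcal R))/d$.

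**Step 3: The terms from smoothing.** Since $\|\tilde A\|_F\le d$, the term $\mathcal L_1$ contributes at most $Cd^2p\Lambda$ in absolute value.

Since $\mathbb E_{\nu,y}\zeta\zeta^T\preceq I$, Bessel's inequality gives $\|\mathcal L_2H\|_F^2\le\mathbb E\|\mathcal U(H)\|^2$. Hence $\|\mathcal L_2\|_{HS}\le C\Lambda\sqrt d$ by (9). As $\|\mathcal W(1-\mathcal R)\|_{HS}\le d^2$, this term contributes at most $C\Lambda d^{5/2}$ in absolute value.

For $\mathcal L_3$ we use (10). The operator $H\mapsto BHB^T$ has trace $\frac12((\operatorname{tr}B)^2+\operatorname{tr}B^2)$ and Hilbert–Schmidt norm at most $\|B\|_F^2$. Each $B=D_jU$ is a positive definite matrix times a symmetric one, so it has real eigenvalues. Thus $\operatorname{Tr}[\mathcal W_0\mathcal L_3]\ge0$. By (9), $d\,|\operatorname{Tr}[\mathcal T\mathcal L_3]|\le d\sqrt{pd}\cdot C\Lambda d$.

**Step 4: The term from the curator's other records.** The matrix $\mathcal W_0\tilde A$ is positive semidefinite with trace at most $d^2/2$, and $S_w\succeq-\frac m2I$. Therefore
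$$\operatorname{Tr}[\mathcal W_0\mathcal L_4]=\mathbb E_\nu\langle\mathcal W_0\tilde A,S_w\rangle\ge-md^2/4 .$$
Next,
$$d\operatorname{Tr}[\mathcal T\mathcal L_4]=d\,\mathbb E_\nu\langle\tilde A,\mathcal T^*S_w\rangle\le d^2\,\mathbb E_\nu\|\mathcal T^*S_w\|,$$
where the last norm is the spectral norm of a matrix. We claim that this expectation is at most $C\Lambda^2\sqrt{pd}$.

First consider $\gamma$, under which $G$ is standard Gaussian. Then $\mathcal T^*S_w=\sum_lB_l$ is a sum of $m-1$ independent centered matrices $B_l=\frac12\mathcal T^*(G_lG_l^T-I)$. For symmetric $H$ we have $\mathbb E\langle B_l,H\rangle^2=\frac12\|\mathcal TH\|_F^2$. By (10), this gives $\mathbb EB_l^2\preceq dI$ and $\mathbb E\|B_l\|_F^2\le pd$. Fact A.2 with $q=2\log d$ gives $\mathbb E\max_l\|B_l\|_F^2\le Cpd\log^2d$. Fact A.3 then yields
$$\mathbb E_\gamma\|\mathcal T^*S_w\|\le C\big(\sqrt{md\log d}+\sqrt{pd}\log^2d\big)\le C\Lambda^2\sqrt{pd}.$$

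By Fact A.4, we can couple a standard Gaussian $G$ with $G+\Delta\sim\nu$ so that $\mathbb E\|\Delta\|_F^2\le4p\Lambda$. Passing from $G$ to $G+\Delta$ changes $S_w$, and hence $\mathcal T^*S_w$, by at most $\|G\|\|\Delta\|_F+\frac12\|\Delta\|_F^2$ in Frobenius norm. Since $\mathbb E\|G\|^2\le Cd$, the expected change is at most $C\Lambda\sqrt{pd}$. This proves the claim.

Because $m\le p\le d$, each loss in Steps 1, 3 and 4 is at most $C\Lambda^2d^{5/2}\sqrt p$. ∎

## 4 The Relay Protocol

This section proves Part 1 of Theorem 4. Suppose that $\hat\mu_1,\dots,\hat\mu_{j-1}$ have been fixed, and keep only the first $j$ coordinates of each record.

Given at most $m$ records $x$, regress coordinate $j$ on an intercept and the earlier coordinates by least squares. Let $\hat t$ be the fitted value at $(\hat\mu_1,\dots,\hat\mu_{j-1})$, and let $m\hat\sigma^2$ be the residual sum of squares. For a candidate value $\theta\in\mathbb R$, let $f_\theta(x)$ be $(\hat t-\theta)/\hat\sigma$ clipped to $[-1,1]$, or zero if this is undefined.

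**Definition 12 (Stable Data Set).** Let $\lambda=C\ell/m$. A data set $x$ of size $m$ is *stable* for $f_\theta$ if, for every $k$, deleting any $k$ records changes $f_\theta$ by at most $\lambda k$.

With $\mathrm{dist}$ denoting Hamming distance, put
$$\bar f_\theta(x)=\min\Big\{1,\ \inf_{x'\text{ stable}}\big(f_\theta(x')+2\lambda\,\mathrm{dist}(x,x')\big)\Big\}.$$
This function is semialgebraic and has sensitivity at most $2\lambda$. It equals $f_\theta$ on stable data sets, since two such sets at distance $k$ coincide after $k$ deletions from each.

> **Algorithm 1: Relay.** For $j=1,\dots,d$:
> 1. Start with the interval $[-2\kappa,2\kappa]$.
> 2. Repeat $\lceil C\ell\rceil$ times. Let $\theta$ be the midpoint. Each curator $s$ posts $\bar f_\theta(x^s)+\mathcal N(0,\varsigma^2)$, where $\varsigma^2=Cd\ell^4/(m\varepsilon)^2$. Keep the closed right half if the sum of the posts is positive, and the closed left half otherwise.
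> 3. Let $\hat\mu_j$ be the midpoint of the final interval.

### 4.1 Privacy Analysis

Each curator answers $O(d\ell)$ adaptive queries of sensitivity $2\lambda$. By Fact A.5, the transcript is $(\varepsilon,e^{-3\ell})$-private, and $e^{-3\ell}\le\delta$.

### 4.2 Accuracy Analysis

Write $\Sigma=BB^T$ with $B$ lower triangular with positive diagonal. In this section, let $x_i=\mu+Bg_i$ and $\hat\mu=\mu+Bu$. Then $\|\hat\mu-\mu\|_\Sigma=\|u\|$, and
$$u_j=\frac{\hat\mu_j-t}\sigma,\qquad\text{where } t=\mu_j+\sum_{k<j}B_{jk}u_k,\quad\sigma=B_{jj}\ge\kappa^{-1/2}.$$
We show by induction that $|u_j|\le\alpha/\sqrt d$. The argument excludes $O(nd\ell)$ events, each of probability $O(e^{-3\ell})$. Their total probability is below $1/3$.

Consider one curator at stage $j$. Let $W$ have rows $(1,g_{i1},\dots,g_{i,j-1})$, and let $\Pi$ be the projection onto its column space. Put $\xi=(g_{ij})_i$ and $\bar u=(1,u_1,\dots,u_{j-1})$, so that $\|\bar u\|^2\le2$ by induction. Then
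$$\hat t=t+\sigma\langle a,\xi\rangle,\qquad m\hat\sigma^2=\sigma^2\|r\|^2,\qquad\text{where } a=W(W^TW)^{-1}\bar u,\quad r=(I-\Pi)\xi.$$
Earlier stages read only earlier coordinates. So the curators' vectors $\xi$ are independent standard Gaussians, independent of all the matrices $W$ and of $\bar u$.

**The data are stable.** We use three events.

(i) By Fact A.6 and a union bound, $\frac m4I\preceq W_{-D}^TW_{-D}\preceq\frac{3m}2I$ for every set $D$ of at most $cm$ deleted rows. It follows that the principal submatrix $\Pi_{DD}$ is at most $\frac56I$, and that $\|a\|^2\le8/m$.

(ii) By Gaussian tail bounds, $\|r\|_\infty\le C\sqrt\ell$ and $m/2\le\|r\|^2\le2m$.

(iii) We have $\|a\|_\infty\le C\sqrt\ell/m$. This needs an argument, because $\bar u$ depends on $W$. The Sherman–Morrison formula gives $|a_i|\le|\langle W_i,y\rangle|$ for $y=(W_{-i}^TW_{-i})^{-1}\bar u$, and (i) gives $\|y\|\le6/m$. If the protocol were run with record $i$ replaced by zero, $y$ would be independent of $W_i$. The event $|\langle W_i,y\rangle|>C\sqrt\ell\|y\|$ would then have probability at most $e^{-3\ell}$. By privacy, its probability in the real run is at most $(e+1)e^{-3\ell}$.

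Deleting a set $D$ of rows lowers $\hat t$ and $m\hat\sigma^2$ by, respectively,
$$\sigma\,a_D^T(I-\Pi_{DD})^{-1}r_D\qquad\text{and}\qquad\sigma^2\,r_D^T(I-\Pi_{DD})^{-1}r_D .$$
If $|D|\le cm/\ell$, then (i)–(iii) show that $\hat t/\sigma$ and $\log\hat\sigma$ change by at most $C\ell|D|/m$. The same therefore holds for $f_\theta$, for every $\theta$. For larger $D$, this bound follows from $|f_\theta|\le1$. So every curator's data are stable, and $\bar f_\theta=f_\theta$ throughout the stage.

**The search succeeds.** Let $\rho=\alpha/(2\sqrt d)$. Condition on the earlier stages and on every $W$ and $r$. The variables $\langle a,\xi\rangle$ are still independent centered Gaussians of variance at most $8/m$, because $a$ lies in the column space of $W$.

By symmetry, $f_t$ has mean zero. For $|\theta-t|\le\sigma/2$, clipping is unlikely and $\hat\sigma\le\sqrt2\sigma$, so the mean of $f_\theta$ decreases in $\theta$ at rate at least $1/(2\sigma)$. The average of $f_\theta$ over the curators is subgaussian with variance proxy $16/(mN)$. As $N\ge C\ell d/(m\alpha^2)$, this average is at least $\rho/4$ at $\theta=t-\sigma\rho$ and at most $-\rho/4$ at $\theta=t+\sigma\rho$. It is also nonincreasing in $\theta$.

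The averaged noise in each round is at most $C\varsigma\sqrt{\ell/N}<\rho/4$ in absolute value, since $N\ge C\ell^5d^2/(m\varepsilon\alpha)^2$. So the search moves toward $t$ whenever $|\theta-t|\ge\sigma\rho$.

We have $|t|\le2\kappa$, so the search interval meets $[t-\sigma\rho,t+\sigma\rho]$ at the start, and hence always. Its final length is at most $\sigma\rho$. Therefore $|u_j|\le2\rho=\alpha/\sqrt d$. ∎

## Appendix A Preliminaries

**Fact A.1.** By Cauchy–Schwarz, $|\mathbb E_{\mathcal N(\mu,\Gamma)}f|^2\le\exp(\|\mu-\mu'\|_\Gamma^2)\,\mathbb E_{\mathcal N(\mu',\Gamma)}f^2$.

**Fact A.2 (Hypercontractivity [Nel73]).** If $B$ is a matrix whose entries are polynomials of degree at most two in Gaussian variables, then $(\mathbb E\|B\|_F^q)^{1/q}\le q\,(\mathbb E\|B\|_F^2)^{1/2}$ for $q\ge2$.

**Fact A.3 ([Tro16]).** For independent, centered, symmetric $d\times d$ matrices $B_l$ with $d\ge2$,
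$$\mathbb E\Big\|\sum_lB_l\Big\|\le C\sqrt{\log d}\,\Big\|\sum_l\mathbb EB_l^2\Big\|^{1/2}+C\log d\,\big(\mathbb E\max_l\|B_l\|^2\big)^{1/2}.$$

**Fact A.4 ([Tal96]).** A standard Gaussian law $\gamma$ and any law $\nu$ have a coupling whose expected squared Euclidean distance is at most $2\,\mathrm{KL}(\nu\|\gamma)$.

**Fact A.5 ([BS16]).** Let $\varepsilon\le1$ and $\delta\le1/2$. Answering $k$ adaptive queries of Euclidean sensitivity $\Delta$ with Gaussian noise of variance $Ck\Delta^2\log(1/\delta)/\varepsilon^2$ per coordinate is $(\varepsilon,\delta)$-private.

**Fact A.6 ([Ver18], Theorem 4.6.1, applied after giving the rows random signs).** Let $W$ have $k$ independent rows $(1,g)$, with $g$ standard Gaussian of dimension at most $d$. If $k\ge d+t$, then $\|W^TW/k-I\|\le C\sqrt{(d+t)/k}$ with probability at least $1-2e^{-t}$.

## Appendix B Deferred Proofs

*Proof of Lemma 5.* Let $\bar S_i(Z)=\mathbb E[S_i\mid Z]$ and $\omega^2=\mathbb E\|\bar S_i\|_F^2$. Let $P$ be the law of $(x_i,Z)$ and $Q$ the product of its marginals. These are $(\varepsilon,\delta)$-indistinguishable, since $Q$ arises by resampling $x_i$ before the protocol runs. Clipping the density ratio to $[e^{-\varepsilon},e^\varepsilon]$ writes $P-Q=\nu_1+\nu_2$. Here $|\nu_1|\le2\varepsilon Q$, while $|\nu_2|\le P+Q$ has total mass at most $2\delta$.

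Put $R=\langle S_i,\bar S_i(Z)\rangle$. Then $\mathbb E_PR=\omega^2$, $\mathbb E_QR=0$ and $\mathbb E_QR^2\le\omega^2$. Under both laws, $\mathbb ER^2\le\mathbb E\|S_i\|_F^4\le Cd^4$. Thus $\omega^2\le2\varepsilon\omega+Cd^2\sqrt\delta$, which gives $\omega\le C\varepsilon$.

Given $Z$, the data of different curators are independent, by the product form of $P(z\mid x)$. So $\mathbb E\langle\bar S_i,\bar S_{i'}\rangle=\mathbb E\langle S_i,S_{i'}\rangle=0$ when $i$ and $i'$ belong to different curators. Each of the other $Nm^2$ pairs contributes at most $C\varepsilon^2$. ∎

*Proof of Lemma 6.* Take $J=I$ and a scalar function $f$ in (1). By (2),
$$\operatorname{div}V=\sum_{k\le l}\frac{f(\lambda_k)-f(\lambda_l)}{\lambda_k-\lambda_l}\cdot\frac{\lambda_k+\lambda_l}2,$$
where the quotient means $f'(\lambda_k)$ if $\lambda_k=\lambda_l$. For $f(\lambda)=\lambda$ and for $f=\log$, integration by parts gives $\mathbb E\operatorname{div}V=\beta\,\mathbb E\langle f(\Sigma),\log\Sigma\rangle$. There is no boundary term, because the Gaussian decay beats the exponential growth of volume.

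With $f(\lambda)=\lambda$ we get $\beta\,\mathbb E\sum_k\lambda_k\log\lambda_k=\frac{d+1}2\mathbb E\operatorname{tr}\Sigma$. Convexity of $\lambda\log\lambda$ then gives $\mathbb E\operatorname{tr}\Sigma\le de^{d/\beta}$. The law of $\Sigma$ is invariant under inversion.

Now take $f=\log$. Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\log\Sigma$. Put $\Delta_{kl}=s_k-s_l$ and $r_k=\frac{d+1}2-k$, so that $\|r\|^2\le d^3/12$. Since $\frac\Delta2\coth\frac\Delta2=\frac\Delta2+\frac\Delta{e^\Delta-1}$, we obtain
$$\mathbb E\|\beta s\|^2=\mathbb E\langle r,\beta s\rangle+\beta R,\qquad R=d+\mathbb E\sum_{k<l}\frac{\Delta_{kl}}{e^{\Delta_{kl}}-1}.$$
With $\xi=\beta s-r$ and $y^2=\mathbb E\|\xi\|^2$, this rearranges to $\mathbb E\|\beta s\|^2=\|r\|^2+2\beta R-y^2$.

Each summand of $R$ is at most $e^{-\Delta_{kl}/2}$, and $\beta\Delta_{kl}=l-k+\xi_k-\xi_l$. The pairs with $|\xi_k|,|\xi_l|\le(l-k)/4$ contribute at most $d\sum_{j\ge1}e^{-j/4\beta}\le4\beta d$. There are at most $8\|\xi\|_1$ other pairs. So $R\le5\beta d+8\sqrt d\,y$, and $2\beta R-y^2\le74\beta^2d$. ∎

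*Proof of Lemma 7.* Clearing denominators verifies that
$$1-(t_{jk}t_{jl}+t_{kj}t_{kl}+t_{lj}t_{lk})=\frac{8\lambda_j\lambda_k\lambda_l}{(\lambda_j+\lambda_k)(\lambda_k+\lambda_l)(\lambda_l+\lambda_j)}>0.$$
Summed over all ordered triples, the left side equals $d^3-3\|\Psi(M)\|_F^2$. For the second assertion, split the spectrum into $T$ bins, each spanning a factor of at most two. By convexity, at least $d^3/T^2$ triples lie within a single bin. Each of them contributes at least $(2\sqrt2/3)^3>3/4$. ∎

*Proof of Theorem 4, Part 2.* We adapt the recursive preconditioner of [KLSU19]. Let $\Gamma$ be the second moment matrix of $(x,1)$. Its eigenvalues lie in $[1/(4\kappa^3),4\kappa^3]$. Split the curators into $O(\ell)$ groups of size $N'\ge cN/\ell$, and use each group once.

Maintain a matrix $A\succeq\Gamma$, starting from $4\kappa^3I$. The vector $y=A^{-1/2}(x,1)$ is the image of $(g,1)$ under a contraction. So, with high probability, clipping to $\|y\|^2\le Cd\ell$ changes no record.

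Each curator in the current group posts its sum of clipped $yy^T$, plus symmetric Gaussian noise of entrywise standard deviation $Cd\ell^{3/2}/\varepsilon$. Dividing the total by $N'm$ gives an estimate $\hat\Gamma$ of $\mathbb Eyy^T$. With high probability its spectral error is at most
$$C\sqrt{\frac{d\ell}{N'm}}+\frac{Cd^{3/2}\ell^2}{m\varepsilon\sqrt{N'}}\le\frac18.$$
The update $A'=A^{1/2}(\hat\Gamma+I/8)A^{1/2}$ then satisfies $\Gamma\preceq A'\preceq\Gamma+A/4$. (Abort if $A'$ is not positive definite.) After $O(\ell)$ rounds, $A\preceq2\Gamma$.

The last group posts sums of clipped $y$, with noise of standard deviation $C\sqrt d\,\ell/\varepsilon$. This estimates $\mathbb Ey$ to Euclidean error $\alpha/6$ with probability $0.99$. Multiplying by $A^{1/2}$ gives a vector $(w,w_0)$ with
$$\|w-w_0\mu\|_\Sigma^2+(w_0-1)^2=\|(w,w_0)-(\mu,1)\|_\Gamma^2\le\alpha^2/16 .$$
Output $w/w_0$. Privacy follows from Fact A.5. ∎

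*Proof of Theorem 4, Part 3.* Take $\Sigma=I$ and $\mu\sim\mathcal N(0,I)$. The field $(\mu-\hat\mu)/\max\{\alpha,\|\mu-\hat\mu\|\}$ has norm at most one. Its divergence in $\mu$ is nonnegative, and equals $d/\alpha$ where $\|\mu-\hat\mu\|<\alpha$. Integration by parts gives
$$0.66\,d/\alpha\le\sqrt d+\Big(\mathbb E\big\|\mathbb E[\textstyle\sum_ig_i\mid Z,\mu]\big\|^2\Big)^{1/2}.$$
The last expectation is at most $nd$, and at most $CN(m\varepsilon)^2$ by Lemma 5. These two bounds give the two terms of $N_0$. ∎
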